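\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Pb}{\widehat{P}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\jh}{\widehat{\jmath}}
\newcommand{\gam}{\gamma}
\newcommand{\En}{\mathcal{E}}

\title{A classification of the jamming scaling solutions\\ with non-negative gap exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The critical exponents $a$, $b$, $c$ of jamming for hard spheres in infinite dimension are defined by a non-linear equation for a profile $J$, a linear eigenvalue equation for a function $p_1$, and a marginal-stability condition that equates two integrals. Parisi and Zamponi proved that $a+b=1$ when $p_1$ and an auxiliary function $f$ have no nodes, and left open the case in which $p_1$ changes sign. We determine all solutions with $0<c<1$ and gap exponent $\alpha=a/b\ge0$, with no sign assumption on $p_1$ or $f$. For each $n\ge0$ there is exactly one, up to normalization, in which $p_1$ has $n$ nodes. It satisfies $a+b=1$ and $n/(n+1)<c<(n+1)/(n+2)$. The condition $\alpha\ge0$ cannot be dropped: infinitely many solutions with $\alpha<0$ violate the identity. We also derive the scaling ansatz from the full replica-symmetry-breaking partial differential equations, assuming that the order parameter $\gam(y)$ is regularly varying with index in $(-1,0)$. Under natural boundary conditions, any smooth, positive, marginally stable solution of this kind converges in the matching region to the solution with $n=0$. The proofs use no numerical input.
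\end{abstract}

\section{Introduction and motivation}
\label{sec:intro}

\subsection{Jamming exponents and the scaling equations}

A packing of hard spheres at the jamming transition has many nearly touching pairs and many weak contacts. The density of small gaps $h$ diverges as $h^{-\alpha}$, and the density of small forces vanishes with an exponent $\theta$. On approaching the transition, the mean square displacement decreases with the pressure with an exponent $\kappa$. Charbonneau, Kurchan, Parisi, Urbani and Zamponi (CKPUZ~\cite{CKPUZ}) computed these exponents in infinite dimension from the full replica-symmetry-breaking (fullRSB) solution, in the form
\begin{equation}\label{eq:exponents}
\alpha=\frac ab,\qquad \theta=\frac{c-a}{b-c},\qquad \kappa=1+c,\qquad b=\frac{1+c}{2}.
\end{equation}
Their numerical values $a\approx0.2921$ and $c\approx0.4157$ suggested the identity
\begin{equation}\label{eq:apb}
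a+b=1 .
\end{equation}
It implies $\alpha=1/(2+\theta)$ and $\kappa=2-2/(3+\theta)$, the relations obtained from mechanical stability in Refs.~\cite{Wyart,DeGiuli}. The same exponents govern the non-convex perceptron~\cite{FPSUZ}.

The numbers $c\in(0,1)$ and $a\in\Real$ are defined by the following problem. We write $\Theta\equiv\Theta(-t)$ for the indicator function of $t<0$. The unknown functions are real, of class $C^1$ on $\Real$ and $C^2$ away from the origin, and the differential equations are imposed for $t\ne0$.
\begin{itemize}
\item The profile $J$ solves
\begin{equation}\label{eq:J}
\frac c2J''=(-b+c\Theta)\,tJ'+J-\Theta+\frac{c^2}{4}J'^2,\qquad J(-\infty)=1,\quad J(+\infty)=0 .
\end{equation}
\item The function $p_1\not\equiv0$ grows at most polynomially and solves
\begin{equation}\label{eq:p1}
\frac c2p_1''=(a-c\Theta)\,p_1+(b-c\Theta)\,tp_1'-\frac{c^2}{2}(p_1J')' .
\end{equation}
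By Lemma~\ref{lem:spec} below, the growth condition is equivalent to the matching conditions of CKPUZ: $p_1\propto|t|^\theta$ at $-\infty$ and $p_1\propto t^{-\alpha}$ at $+\infty$.
\item With $f=\Theta+\frac c2J''$, marginal stability holds:
\begin{equation}\label{eq:marg}
D=2N,\qquad D=\int p_1\,f'^2\,\dd t,\qquad N=\int p_1\,f^2(1-f)\,\dd t .
\end{equation}
\end{itemize}
We call $(a,c,J,p_1)$ a \emph{scaling solution} if it meets these three requirements, and we identify solutions that differ by a constant factor in $p_1$.

Parisi and Zamponi~\cite{PZ} discovered that Eqs.~\eqref{eq:J} and~\eqref{eq:p1} imply
\begin{equation}\label{eq:PZ}
c\,(D-2N)=(1-a-b)\,K,\qquad K=\int p_1\,f(1-f)\,\dd t .
\end{equation}
Their main theorem is that Eq.~\eqref{eq:apb} holds for a scaling solution with $p_1>0$ and $0\le f\le1$, in which case $K>0$. They report having also checked the identity when $p_1$ has one node, and they expect $K\ne0$ to hold generically for eigenfunctions with nodes. They do not prove that a scaling solution exists or that it is unique, and they list the derivation of the scaling regime from the fullRSB equations as an open problem.

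\subsection{Results and strategy of the proof}

Our main result is Theorem~\ref{thm:main}. \emph{The scaling solutions with $a\ge0$ form a single sequence, with exactly one solution for each number $n\ge0$ of nodes of $p_1$. All of them satisfy $a+b=1$, and the $n$-th has}
\[
\frac{n}{n+1}<c_n<\frac{n+1}{n+2}.
\]
\emph{Among the scaling solutions with $a<0$, infinitely many have $a+b\neq1$.} The condition $a\ge0$ is slightly weaker than the requirement $\alpha>0$ of Ref.~\cite{PZ}. Our second result, Theorem~\ref{thm:flow}, shows that the fullRSB equations select the solution $n=0$, under the hypotheses (H1)--(H4) of Sec.~\ref{sec:flow}.

The argument has four parts.
\begin{enumerate}\itemsep0.4em
\item \textbf{The profile (Sec.~\ref{sec:profile}).}

For every $c\in(0,1)$, Eq.~\eqref{eq:J} has exactly one solution, and this solution has $0<f<1$. There is thus no branch to select.

\item \textbf{Monotonicity of the eigenvalues (Sec.~\ref{sec:spec}).}

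Eq.~\eqref{eq:p1} is a Schr\"odinger equation with energy $1-\alpha$. In suitable units its potential is monotone in $c$ at every point. Each eigenvalue branch therefore meets the line $a+b=1$ exactly once.

\item \textbf{The sign of $K$ (Sec.~\ref{sec:K}).}

This is the central step, since the integrand of $K$ now oscillates. We show that if $a\ge0$, all nodes of $p_1$ lie in the region $f>1/2$. We then cut the integral at the node where $f$ is smallest and estimate both pieces by the slope of $p_1$ at that node. The piece without oscillations is the larger one, whatever the number of nodes.

\item \textbf{The fullRSB flow (Sec.~\ref{sec:flow}).}

If $\gam(y)$ is regularly varying with index $-c$, the rescaled fullRSB equations are asymptotically autonomous. Positivity drives the density to the ground state, and marginal stability then fixes both $c$ and the amplitude of the density.
\end{enumerate}

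\subsection{Earlier work and the scope of this paper}

Eq.~\eqref{eq:PZ}, the test function $f(1-f)$ that produces it, and the Fisher--KPP equation for $f$ come from Ref.~\cite{PZ}. We repeat their short derivations in our variables.

The other closely related work is a preprint of OpenAI~\cite{OpenAI} on the spherical perceptron with margin $-1$. Starting from the microscopic model, it proves power laws for the cumulative gap and force distributions, with $\alpha=1/(2+\theta)$ and $0.4126930<\alpha<0.4126934$. In our notation, it constructs the profile for $c\le41/59$, uniquely within a class of monotone convex functions. It also characterizes the exponents through the lowest eigenvalue of the Schr\"odinger operator that we use in Sec.~\ref{sec:spec}. The root is enclosed, and shown to be selected, by a computer-assisted argument. The existence of a nodeless scaling solution is therefore not new.

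What we add is the identity $a+b=1$ for all eigenfunctions with nodes and $a\ge0$, the classification of these solutions over the whole range $0<c<1$, and the counterexamples with $a<0$. Theorem~\ref{thm:flow} complements the selection result of Ref.~\cite{OpenAI}. It concerns the hard-sphere equations, gives the pointwise asymptotics of the density, and needs no computer. On the other hand it assumes regular variation, an assumption that Ref.~\cite{OpenAI} does not need for the perceptron.

We take the fullRSB equations as our starting point, and we do not construct a solution of them or derive them from a system of spheres. The solutions with $n\ge1$ are not probability densities, and we do not claim that they describe packings.

\section{The profile}
\label{sec:profile}

\subsection{Change of variables}

We set
\begin{equation}\label{eq:vars}
\delta=\frac cb,\qquad r=1-\delta=\frac{1-c}{1+c},\qquad \lambda=1-\frac ab,\qquad x=-\frac{t}{\sqrt\delta}.
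\end{equation}
The map $c\mapsto r$ is a decreasing bijection of $(0,1)$, and $1/b=1+r$. Moreover
\begin{equation}\label{eq:dict}
\alpha=1-\lambda,\qquad \theta=\frac\lambda r-1,\qquad a\ge0\iff\lambda\le1,\qquad a+b=1\iff\lambda=\delta .
\end{equation}
From now on functions are regarded as functions of $x$, and primes denote $x$-derivatives unless stated otherwise. We write $x_+=\max(x,0)$.

The step function disappears if one works with the solution $u$ of
\begin{equation}\label{eq:u}
Lu=ru,\qquad L=\tfrac12\partial_x^2+w\,\partial_x,\qquad w=x-\delta u,\qquad \lim_{|x|\to\infty}(u-x_+)=0 .
\end{equation}
It will be useful to allow $r=1$ here. We define
\[
v=u-x,\qquad f=u',\qquad g=1-f=-v',\qquad V(x)=\int_0^xw .
\]
Proposition~\ref{prop:J} will show that this $f$ is the one in Eq.~\eqref{eq:marg}. Since $Lx=w$, the differential equation gives
\begin{equation}\label{eq:basic}
w=ru-v=rx-\delta v,\qquad Lv=v,\qquad f'=2(rug+vf).
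\end{equation}
Differentiating $Lu=ru$ once and twice, with $w'=1-\delta f$, gives
\begin{equation}\label{eq:Lf}
Lf=-\delta fg,\qquad (L+1)f'=\delta\,(3f-1)f' .
\end{equation}

\subsection{The function $u$}

\begin{lemma}\label{lem:u}
For $r\in(0,1]$, Eq.~\eqref{eq:u} has a unique solution with $0\le f\le 1$. It is smooth and satisfies $u,v,f,g,f'>0$ and
\begin{equation}\label{eq:gauss}
f(x)\le f(0)\,e^{-x^2}\quad(x\le0),\qquad g(x)\le g(0)\,e^{-rx^2}\quad(x\ge0).
\end{equation}
It depends continuously on $r$ in $C^2_{\rm loc}(\Real)$.
\end{lemma}

\begin{proof}
Given a continuous $z:[-R,R]\to[0,R]$, solve the linear problem
\[
\tfrac12u''+(x-\delta z)u'=ru,\qquad u(-R)=0,\quad u(R)=R .
\]
The maximum principle gives $0\le u\le R$, and the map $z\mapsto u$ is continuous and compact in the uniform norm. By Schauder's theorem it has a fixed point. For this fixed point $Lv=v$, $v(-R)=R$ and $v(R)=0$, so $v\ge0$. Next,
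\[
(e^{2V}u')'=2re^{2V}u\ge0,\qquad (e^{2V}v')'=2e^{2V}v\ge0,\qquad u'(-R)\ge0\ge v'(R),
\]
so $f,g\ge0$. As $v\ge-x$ and $u\ge x$, Eq.~\eqref{eq:basic} gives $f'\ge-2xf$ and $g'\le-2rxg$. This proves Eq.~\eqref{eq:gauss} on $[-R,R]$. Integrating from the endpoints, we obtain
\[
0\le u(x)-x_+\le\int_{|x|}^\infty e^{-rz^2}\dd z .
\]
These bounds do not depend on $R$. Together with the equation, they give a subsequence that converges in $C^2_{\rm loc}$, as $R\to\infty$, to a solution of Eq.~\eqref{eq:u} with the same bounds. The functions $u$ and $v$ are non-negative, non-zero solutions of linear second-order equations, so they are positive. Then $f'>0$ by Eq.~\eqref{eq:basic}, and hence $0<f<1$.

For uniqueness, write the equation as
\begin{equation}\label{eq:u2}
\tfrac12u''+xu'=u\,(r+\delta u').
\end{equation}
At a positive maximum of the difference of two solutions the first derivatives agree. Eq.~\eqref{eq:u2} then makes the second derivative of the difference positive, which is impossible. The bounds above are uniform for $r$ in compact subsets of $(0,1]$, so continuity follows from compactness and uniqueness.
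\end{proof}

By Eqs.~\eqref{eq:basic}--\eqref{eq:gauss}, the functions $u-x_+$, $fg$, $f'$ and $f''$ have Gaussian decay at both ends. In particular $V-x^2/2$ has a finite limit at $-\infty$, and $V-rx^2/2$ has a finite limit at $+\infty$.

The function $U=w^2+w'$ will be our potential. It satisfies $U'=2Lw=2(r^2u-v)$. Integrating from either end gives
\begin{equation}\label{eq:U}
U(x)=x^2+1-2(1-r^2)\int_{-\infty}^xu\;=\;r^2x^2+r+2(1-r^2)\int_x^\infty v .
\end{equation}

\subsection{Existence and uniqueness of $J$}

\begin{proposition}\label{prop:J}
For every $c\in(0,1)$, Eq.~\eqref{eq:J} has exactly one solution, namely
\begin{equation}\label{eq:Jformula}
J=\frac2b\int_{-\infty}^x\bigl(u(z)-z_+\bigr)\dd z .
\end{equation}
It satisfies $\Theta+\frac c2\partial_t^2J=u'$.
\end{proposition}

\begin{proof}
Define $J$ by Eq.~\eqref{eq:Jformula}, and put $d=u-x_+$ and $w_\infty=x-\delta x_+$. The first formula in Eq.~\eqref{eq:U} reads
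\begin{equation}\label{eq:UJ}
U=w_\infty^2+1-\delta J .
\end{equation}
By definition we also have $U=(w_\infty-\delta d)^2+1-\delta f$. Hence $J=f+2w_\infty d-\delta d^2$, and $J$ increases from $0$ to $1$ as a function of $x$. Since
\[
\frac c2\,\partial_t^2J=f-\Theta,\qquad (b-c\Theta)\,t\,\partial_tJ=2w_\infty d,\qquad \frac{c^2}4(\partial_tJ)^2=\delta d^2,
\]
this identity for $J$ is Eq.~\eqref{eq:J}.

Now let $J_1,J_2$ be any two solutions. With primes denoting $t$-derivatives, $Z=J_1-J_2$ satisfies
\[
\frac c2Z''=\Bigl[(-b+c\Theta)\,t+\frac{c^2}4(J_1'+J_2')\Bigr]Z'+Z,\qquad Z(\pm\infty)=0 .
\]
The right-hand side is continuous at $t=0$, so $Z\in C^2(\Real)$. The equation excludes a positive maximum and a negative minimum. Thus $Z=0$.
\end{proof}

\begin{remark}
Ref.~\cite[Sec.~5.2]{PZ} mentions further solutions of Eq.~\eqref{eq:J} on which $f$ changes sign. Proposition~\ref{prop:J} shows that none exists for $c\in(0,1)$ with the stated boundary conditions. The restriction to $0\le f\le1$ in the main theorem of that paper is therefore automatic.
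\end{remark}

\section{The eigenvalue problem}
\label{sec:spec}

\subsection{The Schr\"odinger form}

Write $p(x)=p_1(t)$. With Eq.~\eqref{eq:Jformula}, Eq.~\eqref{eq:p1} becomes $\frac b2p''=ap+bxp'-c(up)'$, that is,
\begin{equation}\label{eq:p}
L^*p:=\tfrac12p''-(wp)'=-\lambda p .
\end{equation}
The coefficients are smooth, so $p$ is smooth also at the origin. For $\psi=e^{-V}p$, Eq.~\eqref{eq:p} is equivalent to
\[
H\psi=\lambda\psi,\qquad H=\tfrac12(-\partial_x^2+U).
\]
Since $U\to+\infty$ at both ends, Sturm--Liouville theory applies~\cite{Teschl}. Non-zero solutions in $L^2(\Real)$ exist only for a sequence of simple eigenvalues $\lambda_0(r)<\lambda_1(r)<\cdots$, which are given by the min--max principle. The eigenfunction $\psi_n$ has exactly $n$ zeros, all simple. We take $\psi_n$ of norm one and positive near $x=-\infty$.

For $r<1$, Eq.~\eqref{eq:U} gives $r^2x^2+r<U<x^2+1$. Comparison with the two harmonic oscillators yields
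\begin{equation}\label{eq:crude}
(n+1)\,r<\lambda_n(r)<n+1 .
\end{equation}
For $r=1$ we have $U=x^2+1$ and $\lambda_n=n+1$. We also note that $U>x^2$ for $x\le0$, by Eq.~\eqref{eq:UJ}.

\begin{lemma}\label{lem:spec}
Eq.~\eqref{eq:p} has a non-zero solution of at most polynomial growth if and only if $\lambda=\lambda_n(r)$ for some $n$. This solution is a multiple of $e^V\psi_n$, its derivative grows at most polynomially, and
\[
p\sim C_-|x|^{\lambda-1}\quad(x\to-\infty),\qquad p\sim C_+\,x^{\lambda/r-1}\quad(x\to+\infty),\qquad C_\pm\ne0 .
\]
\end{lemma}

\begin{proof}
If $p$ grows at most polynomially, then $e^{-V}p\in L^2$. Conversely, let $\psi$ be an eigenfunction. Near $+\infty$, $U-2\lambda$ differs from $Q=r^2x^2+r-2\lambda$ by a term with Gaussian decay. The Liouville--Green theorem~\cite[Ch.~6]{Olver} gives a basis of solutions asymptotic to $Q^{-1/4}\exp(\pm\int\sqrt Q)$, with logarithmic derivatives $O(x)$. The function $\psi$ is a non-zero multiple of the decaying one, so $\psi\sim Cx^{\lambda/r-1}e^{-rx^2/2}$. Near $-\infty$ the same holds with $r$ replaced by $1$. Multiplying by $e^V$ gives the claim.
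\end{proof}

\subsection{Monotonicity in $r$}

\begin{proposition}\label{prop:mono}
The eigenvalue $\lambda_n$ and the eigenfunction $\psi_n\in L^2$ are continuous in $r\in(0,1]$, and $\lambda_n$ is strictly increasing in $r$.
\end{proposition}

\begin{proof}
By Eqs.~\eqref{eq:Jformula} and~\eqref{eq:UJ}, Lemma~\ref{lem:u} and dominated convergence, $U/(1+x^2)$ is continuous in $r$ in the uniform norm. Since $U\ge r^2x^2+r$, the quadratic forms at $r'$ and $r$ agree up to a factor $1+o(1)$ as $r'\to r$. The resolvents therefore converge in norm, and so do the eigenvalues and eigenprojections. By the differential equation, the eigenfunctions also converge locally uniformly, up to sign. Our choice of sign is continuous, because $\psi_n$ has no zero on $x\le-\sqrt{2n+2}$, where $U>2\lambda_n$.

For monotonicity, let $z=(1-r^2)u$. Eq.~\eqref{eq:u2} becomes
\[
\tfrac12z''+xz'=z\Bigl(r+\frac{z'}{1+r}\Bigr).
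\]
Take $r_1<r_2<1$, with corresponding functions $z_1,z_2$. The difference $z_2-z_1$ tends to $0$ at $-\infty$ and to $-\infty$ at $+\infty$. Suppose that it has a positive maximum. At that point $z_2>z_1>0$, and $z_1'=z_2'$ is a number $\omega\in(0,1)$. The function $r\mapsto r+\omega/(1+r)$ is positive and increasing, so $z_2''>z_1''$ there, a contradiction.

Thus $z_2\le z_1$. By Eq.~\eqref{eq:U}, $U_{r_2}\ge U_{r_1}$, with strict inequality for large $x$. An eigenfunction cannot vanish on a half-line, so the min--max principle gives $\lambda_n(r_2)>\lambda_n(r_1)$. The case $r_2=1$ is contained in Eq.~\eqref{eq:crude}.
\end{proof}

\subsection{The crossing with the line $a+b=1$}

\begin{proposition}\label{prop:cross}
For each $n\ge0$ the equation $\lambda_n(r)=1-r$ has exactly one root $r_n\in(0,1)$. At this root, $2n<\delta/r<2n+2$.
\end{proposition}

\begin{proof}
The function $\lambda_n-\delta$ is continuous and strictly increasing in $r$, and it is positive near $r=1$. It suffices to prove the two implications below, for $r\in(0,1)$.

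\textit{If $n\ge1$ and $\delta\le2nr$, then $\lambda_n>\delta$.}
On $(0,\infty)$, the Dirichlet eigenvalues of $\frac12(-\partial_x^2+r^2x^2+r)$ are $2r,4r,\dots$. On $(-\infty,0)$, the lowest Dirichlet eigenvalue of $\frac12(-\partial_x^2+x^2)$ is $3/2$. The span of $\psi_0,\dots,\psi_n$ contains a unit vector $\psi$ that vanishes at $0$ and is orthogonal on $(0,\infty)$ to the first $n-1$ Dirichlet eigenfunctions. The strict lower bounds on $U$ give
\[
\lambda_n\ge\langle\psi,H\psi\rangle>\min(3/2,\,2nr)\ge\delta .
\]

\textit{If $\delta\ge(2n+2)r$, then $\lambda_n<\delta$.}
We first check that $v^2\le g$ for $x\ge0$. On the half-line where $f\ge1/2$, Eq.~\eqref{eq:basic} gives $(g-v^2)'\le2v(g-f)\le0$. Since $g-v^2\to0$ at $+\infty$, the inequality holds there. If $x\ge0$ and $f(x)<1/2$, Eq.~\eqref{eq:gauss} gives $v(x)\le v(0)=u(0)\le f(0)\sqrt\pi/2<1/2$, and again $v^2<g$.

We now use the Darboux factorization~\cite{Crum}. With $A=\partial_x+w$ we have
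\[
H=\tfrac12AA^*,\qquad \widetilde H:=\tfrac12A^*A=\tfrac12(-\partial_x^2+\widetilde U),\qquad \widetilde U=w^2-w' .
\]
Since $w'=r+\delta g$, the new potential satisfies
\begin{align*}
\widetilde U&=U-2w'<x^2-1+2\delta &&(x<0),\\
\widetilde U&=(rx-\delta v)^2-r-\delta g<r^2x^2-r &&(x>0).
\end{align*}
On $[0,\infty)$, let $\psi\neq0$ be a combination of the first $n+2$ Neumann eigenfunctions of $\frac12(-\partial_x^2+r^2x^2-r)$. Their eigenvalues are $0,2r,\dots,(2n+2)r$. Extend $\psi$ to $x<0$ by $\psi(0)e^{-x^2/2}$, which is a Neumann zero mode of $-\partial_x^2+x^2-1$. The quadratic form of $\widetilde H$ at $\psi$ is then less than $\delta\|\psi\|^2$.

So $\widetilde H$ has at least $n+2$ eigenvalues in $[0,\delta)$. They are simple, and at least $n+1$ of them are positive. The operator $A$ maps the corresponding eigenfunctions to eigenfunctions of $H$ with the same eigenvalues. Hence $\lambda_n<\delta$.
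\end{proof}

\section{The algebraic identity and the sign of $K$}
\label{sec:K}

\subsection{The identity}

In this section $p=e^V\psi_n$ and $\lambda=\lambda_n(r)$, so $p>0$ near $x=-\infty$. We take $r<1$ until Sec.~\ref{sec:fail}. Up to a common positive factor, which we drop, the integrals of Sec.~\ref{sec:intro} are
\[
K=\int pfg\,\dd x,\qquad N=\int pf^2g\,\dd x,\qquad D=\frac1\delta\int pf'^2\,\dd x .
\]
For any smooth $\chi$, Eq.~\eqref{eq:p} gives
\begin{equation}\label{eq:green}
W_\chi'=p\,(L+\lambda)\chi,\qquad\text{where}\quad W_\chi=\tfrac12(p\chi'-p'\chi)+wp\chi .
\end{equation}

\begin{lemma}[Parisi and Zamponi~\cite{PZ}]\label{lem:PZ}
One has $\delta\,(D-2N)=(\lambda-\delta)K$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:Lf}, $(L+\lambda)(fg)=(\lambda-\delta)fg+2\delta f^2g-f'^2$. Integrate Eq.~\eqref{eq:green} with $\chi=fg$. The boundary terms vanish by Lemmas~\ref{lem:u} and~\ref{lem:spec}.
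\end{proof}

\subsection{The position of the first node}

\begin{lemma}\label{lem:ell}
The function $\ell=f'/(fg)$ satisfies $\ell^2>2\delta$ on $\Real$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:basic}, $\ell=2ru/f+2v/g$. Thus $\ell>0$, $\ell\to\infty$ at $+\infty$, and $-2w<2v<g\ell$. Using $Lf=-\delta fg$, we find
\[
\ell'=-2w\ell-2\delta+(2f-1)\ell^2<f\ell^2-2\delta<\ell^2-2\delta .
\]
If $\ell^2\le2\delta$ at some point, $\ell$ would decrease from that point on. This contradicts $\ell\to\infty$.
\end{proof}

Suppose that $n\ge1$. Let $x_1$ be the smallest zero of $p$, and set
\[
\sigma=-\tfrac12p'(x_1)>0,\qquad f_1=f(x_1),\qquad g_1=g(x_1).
\]
If $\chi$ and $\chi'$ have Gaussian decay at $-\infty$, Eq.~\eqref{eq:green} gives
\begin{equation}\label{eq:head}
\int_{-\infty}^{x_1}p\,(L+\lambda)\chi\,\dd x=\sigma\,\chi(x_1).
\end{equation}

\begin{lemma}\label{lem:node}
If $n\ge1$ and $\lambda\le1$, then $f_1>1/2$.
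\end{lemma}

\begin{proof}
Let $k=e^{2V}f'$. By Eq.~\eqref{eq:Lf}, $k'=-2\delta k/\ell<0$. Hence the test function
\[
\chi=f'-k(x_1)\,e^{-2V}
\]
is positive for $x<x_1$ and vanishes at $x_1$. A direct computation gives $(L+1)e^{-2V}=\delta fe^{-2V}$. With Eq.~\eqref{eq:Lf} we obtain, for $x<x_1$,
\begin{equation}\label{eq:Lchi}
(L+\lambda)\chi\le(L+1)\chi=\delta fe^{-2V}\bigl[(3-1/f)\,k-k(x_1)\bigr].
\end{equation}
By Lemma~\ref{lem:ell},
\[
\bigl[(3-1/f)\,k\bigr]'=\frac{k}{f\ell}\bigl[g\ell^2-2\delta(3f-1)\bigr]>\frac{4\delta k}{f\ell}\,(1-2f).
\]
Suppose that $f_1\le1/2$. Then $(3-1/f)k$ is strictly increasing on $(-\infty,x_1]$, and its value at $x_1$ is at most $k(x_1)$. The right-hand side of Eq.~\eqref{eq:Lchi} is therefore negative for all $x<x_1$. Since $p>0$ there and $\chi(x_1)=0$, this contradicts Eq.~\eqref{eq:head}.
\end{proof}

\subsection{Positivity of $K$ for $a\ge0$}

The next lemma controls all the oscillations of $p$ at once. Its proof uses a monotone energy, as in the Sonin--P\'olya theorem~\cite[Sec.~7.31]{Szego}.

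\begin{lemma}\label{lem:tail}
If $n\ge1$ and $\lambda\le1$, then for $j=1,2$,
\[
\int_{x_1}^\infty p\,f^jg\,\dd x\;\ge\;-\frac{\sigma g_1}{\lambda+\delta}.
\]
\end{lemma}

\begin{proof}
Put $W=W_g$, $Y=pg$ and $q=\lambda+\delta f$. Since $(L+\lambda)g=qg$, Eq.~\eqref{eq:green} gives
\[
W'=qY,\qquad Y'=2\Bigl(w-\frac{f'}g\Bigr)Y-2W .
\]
Consequently
\[
\Bigl(W^2+\frac q2Y^2\Bigr)'=qY^2\Bigl(2w-\frac{2f'}g+\frac{q'}{2q}\Bigr).
\]
For $x\ge x_1$ we have $f>g$ by Lemma~\ref{lem:node}, so $q'/q\le f'/f\le f'/g$. Also $2w<2ru<f'/g$ by Eq.~\eqref{eq:basic}. The last bracket is thus negative. Since $Y(x_1)=0$, we conclude that
\[
|W(x)|\le W(x_1)=\sigma g_1\qquad(x\ge x_1).
\]
The function $\phi=f^j/q$ increases to $1/(\lambda+\delta)$, and $W\to0$ at $+\infty$. Therefore
\[
\int_{x_1}^\infty pf^jg=\int_{x_1}^\infty\phi\,W'=-\sigma g_1\,\phi(x_1)-\int_{x_1}^\infty\phi'\,W\;\ge\;-\sigma g_1\,\phi(+\infty).\qedhere
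\]
\end{proof}

\begin{proposition}\label{prop:K}
Let $r\in(0,1)$ and $n\ge0$. If $\lambda_n(r)\le1$, then $K>0$. If $\lambda_n(r)=\delta$, then also $N>0$.
\end{proposition}

\begin{proof}
For $n=0$ the integrands are positive. Let $n\ge1$. Eq.~\eqref{eq:crude} gives $2r<\lambda\le1$, so $\delta>1/2$. With Lemma~\ref{lem:node}, this implies
\begin{equation}\label{eq:key}
\lambda g_1<\delta .
\end{equation}
Take $\chi=f$ in Eq.~\eqref{eq:head}. We have $(L+\lambda)f=(\lambda/g-\delta)fg$, and $g>g_1$ for $x<x_1$. Hence
\[
\sigma f_1<\frac{\lambda-\delta g_1}{g_1}\int_{-\infty}^{x_1}pfg .
\]
Eq.~\eqref{eq:key} is equivalent to $\lambda-\delta g_1<f_1(\lambda+\delta)$. It follows that
\[
\int_{-\infty}^{x_1}pfg>\frac{\sigma g_1}{\lambda+\delta}.
\]
Adding the bound of Lemma~\ref{lem:tail} with $j=1$ gives $K>0$.

If $\lambda=\delta$, then $(L+\lambda)f=\delta f^2$, and Eq.~\eqref{eq:head} gives
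\[
\int_{-\infty}^{x_1}pf^2g>g_1\int_{-\infty}^{x_1}pf^2=\frac{\sigma f_1g_1}\delta>\frac{\sigma g_1}{2\delta}.
\]
Lemma~\ref{lem:tail} with $j=2$ now gives $N>0$.
\end{proof}

\subsection{Failure of positivity for $a<0$}
\label{sec:fail}

\begin{proposition}\label{prop:fail}
For each $n\in\{2,6,10,\dots\}$ there is an $r\in(r_n,1)$ at which $K=0$ and $\lambda_n(r)>1$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:u} and dominated convergence, $e^Vfg\in L^2$ is continuous in $r\in(0,1]$. By Proposition~\ref{prop:mono}, so is $K=\langle\psi_n,e^Vfg\rangle$. It is positive at $r_n$ by Proposition~\ref{prop:K}.

At $r=1$ we have $w=x$ and $f'=e^{-x^2}/\sqrt\pi$. For even $n$, $p$ is a positive multiple of the Hermite polynomial $\mathsf H_n$. We integrate by parts twice, using $\mathsf H_{n+1}'=2(n+1)\mathsf H_n$ and $\mathsf H_{n+1}f'=-(\mathsf H_nf')'$:
\[
\int\mathsf H_n\,fg=-\frac1{2(n+1)}\int\mathsf H_{n+1}(1-2f)f'=\frac1{\pi(n+1)}\int\mathsf H_n\,e^{-2x^2}.
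\]
The generating function of the last integrals is
\[
\sum_{j\ge0}\frac{z^j}{j!}\int\mathsf H_j\,e^{-2x^2}\dd x=\int e^{2xz-z^2-2x^2}\dd x=\sqrt{\pi/2}\;e^{-z^2/2}.
\]
So at $r=1$ the sign of $K$ is $(-1)^{n/2}=-1$, and $K$ vanishes somewhere in $(r_n,1)$. At that point $\lambda_n>1$, by Proposition~\ref{prop:K}.
\end{proof}

\section{The scaling limit of the fullRSB flow}
\label{sec:flow}

\subsection{The equations and the hypotheses}

Let $\fh(y,h)=\jh(y,h)-h^2\Theta(-h)/(2\gam(y))$. With a dot denoting the $y$-derivative, the fullRSB equations at jamming~\cite[Eq.~(116)]{CKPUZ} for $\jh$ and for the density $\Pb$ can be written as
\begin{equation}\label{eq:flow}
\begin{split}
\partial_y\fh&=\frac{\dot\gam}{2y}\Bigl[\partial_h^2\fh+y\,(\partial_h\fh)^2\Bigr],\\
\partial_y(e^h\Pb)&=-\frac{\dot\gam}{2y}\Bigl[\partial_h^2(e^h\Pb)-2y\,\partial_h\bigl(e^h\Pb\,\partial_h\fh\bigr)\Bigr].
\end{split}
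\end{equation}
As in Ref.~\cite{PZ}, we set $F=-\gam\,\partial_h^2\fh$. We consider smooth functions $\gam,\fh,\Pb$ that solve Eq.~\eqref{eq:flow} for $y\ge y_0$ and $h\in\Real$, under the following hypotheses.
\begin{itemize}
\item[(H1)] $\gam>0$, $\dot\gam<0$, and $\gam$ is regularly varying with index $-c$ for some $c\in(0,1)$. That is, $\gam(zy)/\gam(y)\to z^{-c}$ as $y\to\infty$, for every $z>0$.
\item[(H2)] $\jh(y,+\infty)=0$, $\partial_h\jh$ is bounded, and $\sup_h|\partial_h\jh(y,h)|\to0$ as $y\to\infty$.
\item[(H3)] $\Pb>0$, and $\Pb$ is bounded on $[y_0,y_1]\times\Real$ for every finite $y_1$.
\item[(H4)] $\int e^h\Pb\,F^2\,\dd h$ does not depend on $y$.
\end{itemize}
Hypothesis (H2) expresses the vanishing of $\jh$ at $y=\infty$. Hypothesis (H4) follows from the marginal-stability condition~\cite[Eq.~(193)]{CKPUZ}. We assume no scaling form for $\jh$ or $\Pb$.

Let $\tau(y)=\int_y^\infty|\dot\gam(z)|\,\dd z/z$, and introduce
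\[
s=-\tfrac12\log(2\tau),\qquad x=-e^sh,\qquad \bar\delta=\frac{2\tau y}\gam,\qquad \bar u=e^s\gam\,\partial_h\fh,\qquad \rho=e^{-s}e^h\Pb .
\]
Put $\bar r=1-\bar\delta$, $\bar v=\bar u-x$, $\bar w=x-\bar\delta\bar u$ and $\bar L=\frac12\partial_x^2+\bar w\,\partial_x$. Then $F=\bar u'$. Since $\dd\gam/\dd\tau=y$, Eq.~\eqref{eq:flow} gives
\begin{equation}\label{eq:rescaled}
(\partial_s+\bar L)\bar u=\bar r\bar u,\qquad (\partial_s+\bar L)\bar v=\bar v,\qquad \partial_s\rho=\bar L^*\rho,\qquad \frac{\dd\log\gam}{\dd s}=-\bar\delta .
\end{equation}
Symbols without a bar refer to the stationary problem with the value of $c$ in (H1).

Karamata's theorem~\cite[Sec.~1.5]{BGT} states that, under (H1), $\int_y^\infty\gam(z)z^{-2}\dd z\sim\gam(y)/((1+c)y)$. Since $\tau=\gam/y-\int_y^\infty\gam(z)z^{-2}\dd z$, we obtain
\[
\bar\delta(s)\to\delta\qquad(s\to\infty).
\]
We restrict $s$ to values so large that $\bar r\ge7r/8$.

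We use standard results~\cite{Friedman,Lieberman} on equations $\pm\partial_sz+\frac12z''+B_1z'+B_0z=G$ with $|B_1|\le M(1+|x|)$ and $|B_0|\le M$. First, the comparison principle holds for bounded solutions on bounded time intervals, on the line or on a half-line. Second, the interior gradient estimate, rescaled to the length $1/(1+|x|)$, gives
\begin{equation}\label{eq:grad}
|z'(s,x)|\le C_M(1+|x|)\,\sup\bigl(|z|+|G|\bigr),
\end{equation}
with the supremum over $|\tilde s-s|\le1$ and $|\tilde x-x|\le1/(1+|x|)$. Third, when $G=0$, a local $L^2$ bound on $z$ gives a H\"older bound on smaller sets.

\subsection{Convergence of the profile}

\begin{proposition}\label{prop:ubar}
Under \textup{(H1)} and \textup{(H2)}, as $s\to\infty$ we have $\bar u\to u$ uniformly and $F\to f$ locally uniformly. For all large $s$, with $C$ independent of $s$,
\begin{equation}\label{eq:tails}
\begin{aligned}
|\bar u|+|F|&\le C(1+|x|)\,e^{-3x^2/4}&&(x\le0),\\
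|\bar v|+|1-F|&\le C(1+|x|)\,e^{-3rx^2/4}&&(x\ge0).
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
The difference $d=\bar u-u$ satisfies
\[
(\partial_s+\bar L)\,d=(\bar r+\bar\delta f)\,d+(\delta-\bar\delta)\,ug,
\]
and $ug$ is bounded. Since $\bar u-x_+=e^s\gam\,\partial_h\jh$, the function $d$ is bounded on bounded time intervals. The comparison principle, applied backward from a time $S>s$, gives
\[
\|d(s)\|_\infty\le e^{-\int_s^S\bar r}\,\|d(S)\|_\infty+C\int_s^Se^{-\int_s^{z}\bar r}\,|\bar\delta(z)-\delta|\,\dd z .
\]
By Eq.~\eqref{eq:rescaled}, $e^s\gam$ is a constant multiple of $\exp\int^s\bar r$. So (H2) makes the first term vanish as $S\to\infty$. Thus $\|d(s)\|_\infty\le C\sup_{z\ge s}|\bar\delta(z)-\delta|$, which tends to $0$. Eq.~\eqref{eq:grad} then gives $F\to f$ locally uniformly.

In particular $\bar u-x_+$ is bounded uniformly in $s$. Hence $\bar w=x+O(1)$ for $x\le0$ and $\bar w=\bar rx+O(1)$ for $x\ge0$. We have
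\[
\bar L\,e^{-\beta x^2}=(2\beta^2x^2-\beta-2\beta x\bar w)\,e^{-\beta x^2}.
\]
For a large fixed $R$, this is negative on $x\le-R$ if $\beta=3/4$, and on $x\ge R$ if $\beta=3r/4$. With these values of $\beta$, the function $Ce^{-\beta x^2}+Ce^{-r(S-s)/2}$ is a supersolution of the equation for $\bar u$ on $x\le-R$, and of the equation for $\bar v$ on $x\ge R$. For a large $C$ independent of $S$, it dominates $|\bar u|$, respectively $|\bar v|$, at $|x|=R$ and at $s=S$. Comparison and the limit $S\to\infty$ give Gaussian bounds on $\bar u$ and $\bar v$. Eq.~\eqref{eq:grad} gives the bounds on their derivatives $F$ and $F-1$.
\end{proof}

\subsection{Convergence of the density}

By (H3) and Eq.~\eqref{eq:grad}, locally uniformly in $s$, the functions $\rho$ and $\rho'$ decay exponentially as $x\to+\infty$ and grow at most exponentially as $x\to-\infty$. Hence $\psi=e^{-V}\rho$ and $\psi'$ have Gaussian decay, which justifies the integrations by parts below. We write $\nu(s)=\|\psi(s)\|$ for the $L^2$ norm. The dichotomy in the next proof is of the type used by Merle and Zaag~\cite{MZ}.

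\begin{proposition}\label{prop:rho}
Under \textup{(H1)--(H3)}, as $s\to\infty$ we have $\psi/\nu\to\psi_0$ in $L^2$ and $\log\nu=-\lambda_0s+o(s)$.
\end{proposition}

\begin{proof}
Let $\En(\phi,\psi)=\frac12\int(\phi'\psi'+U\phi\psi)$ be the form of $H$. From $\partial_s\rho=L^*\rho-((\bar w-w)\rho)'$ we obtain
\[
\langle\phi,\partial_s\psi\rangle=-\En(\phi,\psi)+\int(\bar w-w)\,\psi\,(\phi'-w\phi).
\]
By Proposition~\ref{prop:ubar}, $|\bar w-w|\le o(1)(1+|x|)$ as $s\to\infty$. Since $U\ge r^2x^2+r$, the last integral is bounded by $o(1)\,\En(\phi,\phi)^{1/2}\En(\psi,\psi)^{1/2}$. Define
\[
\mu=\langle\psi_0,\psi\rangle/\nu\in(0,1],\qquad E=\En(\psi,\psi)/\nu^2\ge\lambda_0>0 .
\]
The choices $\phi=\psi$ and $\phi=\psi_0$ give
\begin{equation}\label{eq:ode}
\frac{\dd\log\nu}{\dd s}=-E+o(1)E,\qquad \frac{\dd\mu}{\dd s}=\mu\,(E-\lambda_0)+o(1)E .
\end{equation}
The spectral gap gives $E-\lambda_0\ge(\lambda_1-\lambda_0)(1-\mu^2)$. Fix $\varepsilon\in(0,1/2)$. When $\varepsilon\le\mu\le1-\varepsilon$, the ratio $\mu(E-\lambda_0)/E$ is bounded below by a positive constant. For large $s$ the same is then true of $\dd\mu/\dd s$. As $\varepsilon$ is arbitrary, either $\mu\to1$ or $\mu\to0$.

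Suppose that $\mu\to0$. Then $E\to\infty$. Otherwise, since the form domain is compactly embedded in $L^2$, a subsequence of $\psi/\nu$ would converge to a non-negative unit vector orthogonal to $\psi_0>0$. By Eq.~\eqref{eq:ode}, $\nu$ therefore decays faster than any exponential. To exclude this, take $\chi=z^3$ with $z=(1-x^2)_+$. The drift $\bar w$ is bounded on $[-1,1]$ uniformly in $s$, so
\[
\bar L\chi\ge12z(1-z)-Cz^2\ge-C'\chi .
\]
Hence $\frac{\dd}{\dd s}\int\rho\chi\ge-C'\int\rho\chi$. The positive quantity $\int\rho\chi\le C\nu$ thus decays at most exponentially, a contradiction.

So $\mu\to1$, which is the first claim. Integrating the second equation in Eq.~\eqref{eq:ode} gives $\int^s(1+o(1))E=\lambda_0s+o(s)$. The first equation then gives the second claim.
\end{proof}

\subsection{Marginal stability along the flow}

The following exact relation is the counterpart of Lemma~\ref{lem:PZ} before the scaling limit.

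\begin{lemma}\label{lem:Kflow}
Under \textup{(H1)--(H4)}, for large $s$ the integral $\bar K(s)=\int\rho\,F(1-F)\,\dd x$ is a constant multiple of $\gam$.
\end{lemma}

\begin{proof}
Differentiating the equation for $\bar u$ gives $(\partial_s+\bar L)F=-\bar\delta F(1-F)$. Therefore
\[
\partial_s(\rho F)=-\bar\delta\,\rho F(1-F)-\tfrac12(\rho F)''+(\rho'F-\bar w\rho F)' .
\]
By Eq.~\eqref{eq:tails}, $\rho F$ and $\rho'F$ decay exponentially at both ends, locally uniformly in $s$. Integrating against a cutoff and then removing it, we find $\frac{\dd}{\dd s}\int\rho F=-\bar\delta\bar K$. By (H4), $\int\rho F^2$ is constant. Hence $\dd\bar K/\dd s=-\bar\delta\bar K$, which is also the equation satisfied by $\gam$.
\end{proof}

\section{Putting it together}
\label{sec:together}

\begin{theorem}\label{thm:main}
Consider the scaling solutions, that is, the solutions of Eqs.~\eqref{eq:J}--\eqref{eq:marg} with $0<c<1$ and with $p_1\not\equiv0$ of at most polynomial growth. No sign condition is imposed on $f$ or $p_1$.
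\begin{enumerate}
\item[(i)] Every scaling solution with $a\ge0$ has $K\ne0$ and satisfies $a+b=1$.
\item[(ii)] For each $n\ge0$ there is exactly one scaling solution with $a\ge0$ in which $p_1$ has $n$ zeros, up to the normalization of $p_1$. Its exponents satisfy $\alpha_n>0$, $\theta_n>0$ and
\begin{equation}\label{eq:bounds}
\frac n{n+1}<c_n<\frac{n+1}{n+2},\qquad\text{equivalently}\qquad|\theta_n-2n|<1 .
\end{equation}
It has $N\neq0$, so marginal stability also holds in the form $N/D=1/2$.
\item[(iii)] For each $n\in\{2,6,10,\dots\}$ there is a scaling solution in which $p_1$ has $n$ zeros, $K=0$, $a<0$ and $a+b<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:J} and Lemma~\ref{lem:spec}, the solutions of Eqs.~\eqref{eq:J} and~\eqref{eq:p1} correspond one-to-one to the pairs $(r,n)$ with $r\in(0,1)$ and $n\ge0$. Here $n$ is the number of zeros of $p_1$, and $\lambda=\lambda_n(r)$. By Lemma~\ref{lem:PZ}, Eq.~\eqref{eq:marg} holds if and only if $(\lambda-\delta)K=0$.

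If $a\ge0$, then $\lambda\le1$, and $K\ne0$ by Proposition~\ref{prop:K}. Hence $\lambda=\delta$, which is $a+b=1$ by Eq.~\eqref{eq:dict}. This proves (i).

Conversely, $\lambda=\delta$ implies Eq.~\eqref{eq:marg} and $\alpha=r>0$. The scaling solutions with $a\ge0$ are thus exactly the pairs $(r_n,n)$ of Proposition~\ref{prop:cross}. At these pairs $\delta/r=2c/(1-c)=1+\theta$, which gives Eq.~\eqref{eq:bounds}. Eq.~\eqref{eq:crude} gives $\theta>0$, and Proposition~\ref{prop:K} gives $N\ne0$. This proves (ii).

The pairs of Proposition~\ref{prop:fail} have $K=0$, so they satisfy $D=2N$. They have $\lambda>1$, so $a<0$ and $a+b<b<1$. This proves (iii).
\end{proof}

\begin{theorem}\label{thm:flow}
Let $\gam,\fh,\Pb$ be a smooth solution of Eq.~\eqref{eq:flow} that satisfies \textup{(H1)--(H4)}. Then the index in \textup{(H1)} is $c=c_0$. Let $J$ and $p_1>0$ be the scaling solution with $n=0$, and put $h=t\sqrt{\gam(y)/y}$. As $y\to\infty$, locally uniformly in $t$,
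\[
y\,\jh(y,h)\to-\frac c2J(t),\qquad F(y,h)\to f(t),\qquad \frac{\Pb(y,h)}{\sqrt{y\,\gam(y)}}\to C\,p_1(t),
\]
with a constant $C>0$. In particular, if $\gam\sim\gam_\infty y^{-c}$, then the matching region has width of order $y^{-b}$, and in it $\Pb$ is of order $y^a$ with $a=1-b$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:ubar} and dominated convergence, $e^VF(1-F)\to e^Vfg$ in $L^2$. Proposition~\ref{prop:rho} then gives
\[
\bar K/\nu\;\to\;\langle\psi_0,e^Vfg\rangle>0 .
\]
By Lemma~\ref{lem:Kflow}, $\nu/\gam$ tends to a positive constant $C_1$. Now $\log\nu=-\lambda_0s+o(s)$ and $\log\gam=-\delta s+o(s)$. Hence $\lambda_0(r)=\delta$, and $c=c_0$ by Proposition~\ref{prop:cross}.

We have also shown that $\rho/\gam\to C_1e^V\psi_0$ in $L^2_{\rm loc}$. The function $\rho/\gam$ solves $\partial_sz=\bar L^*z+\bar\delta z$, so the interior H\"older estimate makes the convergence locally uniform. The three limits now follow from Proposition~\ref{prop:ubar}, Eq.~\eqref{eq:Jformula}, and the exact relations
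\[
x=-\frac t{\sqrt{\bar\delta}},\qquad y\,\jh=-\bar\delta\int_{-\infty}^x\bigl(\bar u(s,z)-z_+\bigr)\dd z,\qquad \Pb=e^{-h}\sqrt{\frac{y\gam}{\bar\delta}}\;\frac\rho\gam .\qedhere
\]
\end{proof}

\section{Discussion and outlook}
\label{sec:discussion}

Theorem~\ref{thm:main} shows that, within the scaling equations, the relations
\[
\alpha=\frac1{2+\theta},\qquad \kappa=2-\frac2{3+\theta}
\]
do not rest on the interpretation of $p_1$ as a probability density. It is enough that $p_1$ stay bounded on the side of positive gaps, which is the meaning of $\alpha\ge0$. Without this requirement, marginal stability can be met in a second way, through $K=0$. The theorem also shows that the scaling equations define the physical exponents unambiguously on the whole range $0<c<1$. In particular, the root enclosed in Ref.~\cite{OpenAI}, whose parameter is our $\delta/2$, is the solution $n=0$.

Three questions are left open.

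(i) \emph{The solutions with $a<0$.}
They are exactly the zeros of $K$ along the eigenvalue branches. We have found zeros for $n=2,6,10,\dots$, but we have not counted them or treated the other branches. For these solutions we have proved $D=2N$ without excluding that both integrals vanish.

(ii) \emph{The hypotheses on the flow.}
Theorem~\ref{thm:flow} assumes that a fullRSB solution exists and that $\gam$ is regularly varying. It also allows a slowly varying correction to the power law $y^{-c_0}$. It would be interesting to know whether the monotonicity of Sec.~\ref{sec:spec} leads to a proof of the power law that needs neither this assumption nor a numerical certificate.

(iii) \emph{The meaning of the solutions with nodes.}
Their exponents $\kappa_n=1+c_n$ increase to $2$, and each obeys the relations of mechanical marginality. We do not know whether any model realizes them.

\end{document}
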